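# Credit-Based Congestion Pricing: An Elementary Proof of Equilibrium Existence

Claude

*Autonomous unpublished manuscript*

## Abstract

Credit-based congestion pricing (CBCP) gives low-income drivers a budget of credits for a tolled express lane, while other drivers pay cash. Jalota, Lazarus, Bayen, and Pavone proved that every CBCP scheme on a highway segment has an equilibrium, even when values of time (VoTs) vary across users and periods. Their proof rests on the existence theorem for variational inequalities, a form of Brouwer's fixed point theorem. In this work, we prove their theorem in full without a fixed point theorem or duality. We maximize one explicit function, compare periods two at a time, and take a limit. Travel times need only be continuous. When travel times are also nondecreasing and tolls and VoTs are positive, we further obtain an exact equilibrium either explicitly or from a single convex program, with no requirement that VoTs be constant in time.

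## 1 Introduction

Express lanes sell travel time savings, and so favor the drivers best able to pay. Credit-based congestion pricing (CBCP) widens access by giving *eligible* users credits to spend on tolls over several periods, while *ineligible* users pay cash. Jalota, Lazarus, Bayen, and Pavone [8] modeled this mixed economy as a non-atomic congestion game. Their main theorem, which underlies their study of comparative statics and scheme design, is that every choice of tolls and budget admits an equilibrium.

The usual elementary way to find a traffic equilibrium is to divide each user's cost by their value of time (VoT) and minimize a Beckmann potential [1, 12]. A budget obstructs this method. An eligible user must compare periods with one another, and dividing by a different VoT in each period changes the comparison. For this reason, [8] uses a potential only when eligible users' VoTs are constant in time. The general case is reduced to a variational inequality, whose solvability follows from the Hartman–Stampacchia theorem [7]. That reduction restates the equilibrium conditions, so the existence argument lies entirely in the cited theorem, which is equivalent to Brouwer's.

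### 1.1 Our Contributions

We show that this topological step is unnecessary. A user's best response depends only on how the ratios

$$\frac{\text{value of time}\times\text{time saved}}{\text{toll}}$$

rank against one another and against the value of unspent funds. Taking logarithms preserves this ranking and turns the VoT into an additive constant, which a potential can accommodate.

This observation gives a proof of [8, Theorem 1] for all nonnegative tolls, budgets, and VoTs and all continuous travel time functions (Theorem 1). The whole proof takes about a page. Beyond one-variable calculus, it uses two facts: a continuous function on a compact set attains its maximum, and a bounded sequence has a convergent subsequence.

We then turn to computation, which the existence proof does not depend on. We verify the convex program of [8, Theorem 2] in a few lines (Theorem 2). Computing equilibria when eligible users' VoTs vary in time was left open in [8]. For nondecreasing travel times and positive tolls and VoTs, we reduce this problem to a single convex program, apart from one case with an explicit solution (Theorem 3).

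**Organization:** Section 2 discusses earlier work and Section 3 recalls the model. Section 4.1 contains the complete existence proof, Section 4.2 treats the convex programs, and Section 5 concludes.

## 2 Related Literature

The closest work is [8], from which we take the model and the statements of Theorems 1 and 2. Its existence proof follows the variational inequality approach to multiclass traffic equilibria [10], and its convex program adapts that of Yang and Huang [12]. Chiu, Jalota, and Pavone [3] later proved existence for networks of highways under both credits and toll discounts. We consider only the single segment of [8], for which we know of no earlier proof of the general existence theorem that avoids fixed point theory.

The devices in our proof have precedents in congestion games. Gairing, Monien, and Tiemann [6] used logarithms to build potentials for parallel links with player-specific linear latencies, and Mavronicolas et al. [9] studied player-specific constants more generally. In our setting, the periods play the role of the parallel links.

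Our potential is also related to convex programs for Fisher markets. Weighting logarithmic values by money spent is the idea of Shmyrev's program [11], which Birnbaum, Devanur, and Xiao [2] extended to spending constraint utilities. Treating unspent money as an extra good is standard for quasi-linear markets (see, e.g., [4]). Finally, ranking items by value per unit of cost is Dantzig's rule for the fractional knapsack problem [5], which appears for this model as [8, Lemma 1].

Our contribution is to combine these ideas in the mixed economy, where time savings may be negative and leftover credits are worthless. Our proofs invoke none of the results above.

## 3 Model

In this section, we recall the traffic model (Section 3.1), user costs (Section 3.2), and equilibrium notion (Section 3.3) of [8].

### 3.1 Preliminaries

A highway segment has an express lane with travel time function $l_1$ and untolled general purpose lanes with travel time function $l_2$. In each period $t\in[T]=\{1,\dots,T\}$, it carries $n$ groups of users, each of unit mass. The set $\mathcal G$ of groups is partitioned into eligible groups $\mathcal G_E$ and ineligible groups $\mathcal G_I$. Group $g$ has VoT $v_{t,g}\ge0$ in period $t$.

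We assume throughout that $l_1$ and $l_2$ are continuous on $[0,n]$. This is weaker than the differentiability, convexity, and monotonicity assumed in [8].

A flow $\mathbf y$ specifies the fraction $y_t^g\in[0,1]$ of group $g$ that takes the express lane in period $t$. The express lane then carries $x_t=\sum_g y_t^g$, and the other lanes carry $n-x_t$. The time saved by taking the express lane is $\Delta(x_t)$, where

$$\Delta(\omega)=l_2(n-\omega)-l_1(\omega).$$

### 3.2 CBCP Schemes and User Optimization

A CBCP scheme $(\boldsymbol\tau,B)$ consists of tolls $\tau_1,\dots,\tau_T\ge0$ and a budget $B\ge0$. Each user chooses a *plan* $\mathbf z\in[0,1]^T$, where $z_t$ is the probability of taking the express lane in period $t$. Every plan is feasible for an ineligible user. A plan is feasible for an eligible user if $\sum_t\tau_tz_t\le B$.

Only ineligible users count tolls as a cost, so the cost of $\mathbf z$ to a user in group $g$ is

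$$C_g(\mathbf z;\mathbf x)=\sum_{t=1}^T\Big[v_{t,g}\,l_2(n-x_t)+\big(\mathbb 1_{g\in\mathcal G_I}\tau_t-v_{t,g}\Delta(x_t)\big)z_t\Big].\tag{1}$$

### 3.3 CBCP Equilibria

**Definition 1** (CBCP Equilibrium). A flow $\mathbf y$, with express lane flows $\mathbf x$, is a *CBCP $(\boldsymbol\tau,B)$-equilibrium* if, for every group $g$, the plan $\mathbf y^g$ is feasible and minimizes $C_g(\cdot\,;\mathbf x)$ among that group's feasible plans.

This is the form of the definition adopted in [8, Appendix A], and it implies [8, Definition 2]. Indeed, an optimal ineligible plan uses only cheapest lanes in each period, and for an eligible group the optimal plan required there can be taken to be $\mathbf y^g$ itself.

## 4 Properties of CBCP Equilibria

We first prove that equilibria exist (Section 4.1) and then obtain them from convex programs (Section 4.2).

### 4.1 Existence of CBCP Equilibria

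**Theorem 1** (Existence of CBCP Equilibria). *For any continuous travel time functions, VoTs $v_{t,g}\ge0$, tolls $\boldsymbol\tau\ge\mathbf 0$, and budget $B\ge0$, a CBCP $(\boldsymbol\tau,B)$-equilibrium exists.*

To treat both types of user at once, we give each group funds $B_g$ and a value $v_{0,g}$ per unit left unspent:

$$(B_g,\,v_{0,g})=\begin{cases}(B,\ 0),&g\in\mathcal G_E,\\ (\tau_1+\dots+\tau_T,\ 1),&g\in\mathcal G_I.\end{cases}\tag{2}$$

We regard the unspent funds $z_0$ as spent in a dummy period $0$. Set $\tau_0=1$, $x_0=\sum_gy_0^g$, $\Delta_0\equiv1$, and $\Delta_t=\Delta$ for $t\ge1$, and define

$$K_g=\Big\{\mathbf z\in\mathbb R_{\ge0}\times[0,1]^T:\ \sum_{t=0}^T\tau_tz_t=B_g\Big\},\qquad U_g(\mathbf z;\mathbf x)=\sum_{t=0}^Tv_{t,g}\,\Delta_t(x_t)\,z_t.$$

The set $K_g$ consists of the feasible plans with $z_0$ appended. By (1), the sum $C_g+U_g=\sum_{t\ge1}v_{t,g}\,l_2(n-x_t)+v_{0,g}B_g$ does not depend on $\mathbf z$. Hence an equilibrium is exactly a point $\mathbf y$ of the nonempty compact set $K=\prod_gK_g$ such that

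$$U_g(\mathbf z;\mathbf x)\le U_g(\mathbf y^g;\mathbf x)\qquad\text{for all }g\in\mathcal G,\ \mathbf z\in K_g.\tag{3}$$

We solve (3) for arbitrary nonnegative $B_g$ and $v_{0,g}$, beginning with the case in which we can take logarithms.

**Lemma 1** (Logarithmic Potential). *Suppose that $\tau_t>0$ and $v_{t,g}>0$ for all $g$ and $0\le t\le T$. Choose $\delta>0$ so small that $v_{t,g}\delta/\tau_t<v_{0,g}$ for all $g$ and $t\ge1$. Let $D_0\equiv1$ and $D_t=\max\{\Delta_t,\delta\}$ for $t\ge1$. Then every maximizer over $K$ of the continuous function*

$$\Phi(\mathbf y)=\sum_{t=0}^T\tau_t\left[\int_0^{x_t}\log D_t(\omega)\,d\omega+\sum_{g\in\mathcal G}y_t^g\log\frac{v_{t,g}}{\tau_t}\right]\tag{4}$$

*satisfies (3).*

*Proof.* Let $\mathbf y$ be a maximizer, fix a group $g$, and put $r_t^g=v_{t,g}D_t(x_t)/\tau_t$. Then $\partial\Phi/\partial y_t^g=\tau_t\log r_t^g$.

Moving an amount $\eta$ of the group's funds from period $s$ to period $t$ lowers $y_s^g$ by $\eta/\tau_s$ and raises $y_t^g$ by $\eta/\tau_t$. At $\eta=0$, this changes $\Phi$ at the rate $\log r_t^g-\log r_s^g$. The rate cannot be positive if small moves stay in $K$, so

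$$r_t^g\le r_s^g\qquad\text{whenever } y_s^g>0\text{ and either }t=0\text{ or }y_t^g<1.\tag{5}$$

In particular, $y_s^g>0$ implies $r_s^g\ge r_0^g=v_{0,g}$. For $s\ge1$, this forces $D_s(x_s)>\delta$ by the choice of $\delta$. Thus

$$D_s(x_s)=\Delta_s(x_s)\qquad\text{whenever }y_s^g>0.\tag{6}$$

Now take $\mathbf z\in K_g$ with $\mathbf z\ne\mathbf y^g$. Both plans spend $B_g$, so $z_s<y_s^g$ for some $s$. Let $\theta$ be the least $r_s^g$ over such $s$. By (5), $r_t^g\le\theta$ whenever $z_t>y_t^g$. Hence $r_t^g(z_t-y_t^g)\le\theta(z_t-y_t^g)$ for every $t$, and so

$$\sum_{t=0}^T\tau_tr_t^g(z_t-y_t^g)\le\theta\sum_{t=0}^T\tau_t(z_t-y_t^g)=0.$$

Using first $\Delta_t\le D_t$, then this inequality, and then (6), we obtain

$$U_g(\mathbf z;\mathbf x)\le\sum_{t=0}^T\tau_tr_t^gz_t\le\sum_{t=0}^T\tau_tr_t^gy_t^g=U_g(\mathbf y^g;\mathbf x).\qquad\blacksquare$$

A single limit now handles zero tolls, zero VoTs, and the zero value of leftover credits.

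**Lemma 2** (Removing Positivity). *Condition (3) has a solution $\mathbf y\in K$ for all nonnegative $\tau_1,\dots,\tau_T$, $v_{t,g}$, and $B_g$.*

*Proof.* For $\varepsilon\in(0,1]$, add $\varepsilon$ to $\tau_1,\dots,\tau_T$ and to every $v_{t,g}$, including $v_{0,g}$. Add $T\varepsilon$ to every $B_g$. Write $K_g^\varepsilon$ and $U_g^\varepsilon$ for the resulting sets and utilities.

Since $\Phi$ attains its maximum, Lemma 1 gives a solution $\mathbf y(\varepsilon)$ of (3) for these data. These solutions are uniformly bounded, so they converge to some $\mathbf y$ along a sequence $\varepsilon\to0$. The constraints pass to the limit, so $\mathbf y\in K$.

Given $\mathbf z\in K_g$, raise $z_0$ by $\varepsilon\sum_{t\ge1}(1-z_t)$ to obtain a point $\mathbf z(\varepsilon)\in K_g^\varepsilon$. Then

$$U_g^\varepsilon\big(\mathbf z(\varepsilon);\mathbf x(\varepsilon)\big)\le U_g^\varepsilon\big(\mathbf y^g(\varepsilon);\mathbf x(\varepsilon)\big).$$

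As $\Delta$ is continuous, letting $\varepsilon\to0$ along the sequence gives (3). $\blacksquare$

Applying Lemma 2 to the data (2) proves Theorem 1.

**Remark 1** (General Demands). If group $g$ has mass $d_g>0$, set $n=\sum_gd_g$ and $x_t=\sum_gd_gy_t^g$, and replace $y_t^g$ by $d_gy_t^g$ in the inner sum of (4). The rate that gives (5) is multiplied by $d_g$, and nothing else changes. The proof also allows budgets that depend on the group and travel time functions that depend on the period.

### 4.2 Convex Programs to Compute CBCP Equilibria

We first recover the second theorem of [8], which was proved there through the KKT conditions and a case analysis. The classical first-order argument for Beckmann potentials suffices.

**Theorem 2** (Convex Program for Time-Invariant VoTs). *Suppose that all VoTs are positive and that $v_{t,g}=v_g$ for every eligible group $g$ and every $t\in[T]$. Then every minimizer of*

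$$\Psi(\mathbf y)=\sum_{t=1}^T\left[\int_0^{x_t}l_1(\omega)\,d\omega+\int_0^{n-x_t}l_2(\omega)\,d\omega+\sum_{g\in\mathcal G_I}\frac{\tau_ty_t^g}{v_{t,g}}\right]$$

*over flows made up of feasible plans is a CBCP $(\boldsymbol\tau,B)$-equilibrium. If $l_1$ and $l_2$ are nondecreasing, then $\Psi$ is convex.*

*Proof.* Fix a minimizer $\mathbf y$ and a group $g$, and let $c_t$ be the coefficient of $z_t$ in (1). Then $\partial\Psi/\partial y_t^g=c_t/v_{t,g}$. Moving $\mathbf y^g$ toward a feasible plan $\mathbf z$ cannot decrease $\Psi$, so

$$\sum_{t=1}^T\frac{c_t(z_t-y_t^g)}{v_{t,g}}\ge0.$$

If $g$ is eligible, multiply this inequality by $v_g$. If $g$ is ineligible, its coordinates can be varied one at a time, so each term is nonnegative. In both cases $\sum_tc_t(z_t-y_t^g)\ge0$, that is, $C_g(\mathbf z;\mathbf x)\ge C_g(\mathbf y^g;\mathbf x)$. The last claim holds because the integral of a nondecreasing function is convex. $\blacksquare$

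We next allow all VoTs to vary. If there are no eligible groups, Theorem 2 already applies, so let $m=|\mathcal G_E|\ge1$. For positive tolls and VoTs, define

$$u=m\min\Big\{1,\frac{B}{\tau_1+\dots+\tau_T}\Big\},\qquad a=\min_{t\in[T],\,g\in\mathcal G}\frac{v_{t,g}}{\tau_t},\qquad A=\max_{t\in[T],\,g\in\mathcal G}\frac{v_{t,g}}{\tau_t}.$$

Here $u$ is the largest express lane flow that the eligible users can sustain in every period.

**Theorem 3** (Convex Program for Time-Varying VoTs). *Suppose that $l_1$ and $l_2$ are continuous and nondecreasing, all tolls and VoTs are positive, and $m\ge1$.*

1. *If $\Delta(u)\le0$, let $w$ be the least point of $[0,u]$ with $\Delta(w)\le0$. The flow with $y_t^g=w/m$ for eligible groups and $y_t^g=0$ for ineligible groups, for all $t\in[T]$, is a CBCP $(\boldsymbol\tau,B)$-equilibrium.*

2. *If $\Delta(u)>0$, let $\rho=\min\{\Delta(u),1/A\}$ and fix $0<\varepsilon<a^2\rho/A$. Form $\Phi$ as in Lemma 1 from the data (2), but with $v_{0,g}=\varepsilon$ for eligible groups. Then $\Phi$ is concave, and each of its maximizers over the polytope $K$ is a CBCP $(\boldsymbol\tau,B)$-equilibrium.*

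The equilibrium in the second case is exact for the original game, so no limit is needed. The reason is that, for such $\varepsilon$, every eligible group spends as many credits as it can, and the value assigned to leftover credits becomes irrelevant. The proof is in Appendix A.

## 5 Conclusion and Future Work

We proved that CBCP equilibria exist on a highway segment by maximizing a logarithmic potential and passing to a limit. For nondecreasing travel times and positive tolls and VoTs, an exact equilibrium is either explicit or a maximizer of a concave potential of the same form.

The argument uses the fact that each period offers one tolled option, whose benefit is a user-specific factor times a function of one aggregate flow. In a general network, the benefit of a route is a sum over edges, which a logarithm does not separate. It would be interesting to determine which networks still admit a potential of this kind.

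## Appendix A: Proof of Theorem 3

**Case 1.** The plans are feasible because $w\le u$, and $x_t=w$ in every period. Since $\Delta(w)\le0$, avoiding the express lane is optimal for ineligible users. If $w=0$, it is also optimal for eligible users. If $w>0$, then $\Delta(w)=0$ by continuity, and eligible users are indifferent among all plans.

**Case 2.** Each $\log D_t$ is nonincreasing, so $\Phi$ is concave. Let $\mathbf y$ be a maximizer, and let $e_s=\sum_{h\in\mathcal G_E}y_s^h$ be the eligible flow in period $s\in[T]$. We first note that

$$e_s\le u\quad\Longrightarrow\quad D_s(x_s)\ge\rho.\tag{7}$$

Indeed, if some ineligible group $h$ has $y_s^h>0$, then (5) gives $A\,D_s(x_s)\ge r_s^h\ge r_0^h=1$. Otherwise $x_s=e_s\le u$, and so $D_s(x_s)\ge\Delta(u)$.

Each eligible group spends at most $\min\{B,\sum_{s\ge1}\tau_s\}$ on tolls, so $\sum_{s\ge1}\tau_se_s\le u\sum_{s\ge1}\tau_s$. We can therefore fix a period $s\in[T]$ with $e_s\le u$.

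We claim that every eligible group $g$ has either $y_0^g=0$ or $y_t^g=1$ for all $t\in[T]$. Suppose instead that $y_0^g>0$ and $y_t^g<1$ for some $t\in[T]$. By (5), $a\,D_t(x_t)\le r_t^g\le r_0^g=\varepsilon$, so

$$D_t(x_t)<a\rho/A\le\rho.$$

Applying (7) to period $t$ shows that $e_t>u\ge e_s$. Hence some eligible group $h$ has $y_t^h>y_s^h$, and in particular $y_t^h>0$ and $y_s^h<1$. Now (7), together with (5) with the roles of $s$ and $t$ exchanged, gives

$$a\rho\le r_s^h\le r_t^h\le A\,D_t(x_t)<a\rho.$$

This contradiction proves the claim.

Under either alternative of the claim, $y_0^g\le z_0$ for every $\mathbf z\in K_g$. Thus, for each eligible group $g$ and each $\mathbf z\in K_g$, Lemma 1 gives

$$\sum_{t=1}^Tv_{t,g}\,\Delta(x_t)\,(z_t-y_t^g)\le\varepsilon\,(y_0^g-z_0)\le0.$$

This is (3) with the original value $v_{0,g}=0$. The data of the ineligible groups were not changed, so Lemma 1 gives (3) for them directly. $\blacksquare$
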